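\documentclass[twoside,11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}

\begin{document}

\title{Training $\alpha$-Stable ReLU neural networks on arbitrary data:\\ global convergence beyond the tangent kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Favaro, Fortini and Peluchetti proved that gradient flow trains a wide shallow ReLU neural network (NN) with $\alpha$-Stable initial weights to zero error at a linear rate, provided that the inputs are linearly independent. We remove this hypothesis. Let $\alpha\in(0,2)$, and take any training set that some ReLU-NN interpolates, for instance any number of pairwise non-parallel inputs with arbitrary outputs. First, we show that if the width $m$ is large then, with high probability, every trajectory of the flow converges to zero training error. The convergence is linear, with rate $(\log m)^{-\kappa}$ for an explicit $\kappa$. This holds for all outputs if $\alpha>1$, and for all outputs outside finitely many proper subspaces if $\alpha\leq1$. For linearly independent inputs $\kappa=0$. Then, we show that the logarithmic factor is unavoidable: for a set of three inputs in the plane our exponent is optimal, for every $\alpha$. Finally, we show that the $\alpha$-Stable neural tangent kernel does not stay constant during training, and that training is not equivalent to kernel regression. This answers in the negative a question of the same authors.
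\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} $\alpha$-Stable distribution; feature learning; global convergence; gradient flow; large-width training dynamics; neural tangent kernel; ReLU activation function}

\section{Introduction}

The training of wide neural networks (NNs) with Gaussian initial weights is well understood in the regime of the neural tangent kernel (NTK) \citep{Jac18,Aro19,Du19}. The setting is as follows: i) $X$ is a $d\times k$ matrix whose columns $x_1,\dots,x_k$ are the inputs, and $Y\in\R^k$ collects the outputs; ii) $\phi(z)=\max\{z,0\}$ is the ReLU activation; iii) $W=(u_1,\dots,u_m,w)$, with $u_i\in\R^d$ and $w\in\R^m$, are the weights of the NN
\[
f_m(W,x)=\sum_{i=1}^m w_i\,\phi(\langle u_i,x\rangle).
\]
If the weights are initialized as i.i.d.\ Gaussian variables and $m^{-1/2}f_m$ is trained by gradient flow, then the tangent kernel is nearly constant in time. \citet{Du19} deduced that the training error vanishes at a linear rate as soon as no two inputs are parallel. In particular, $k$ may be much larger than $d$.

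\citet{Nea96} suggested heavy-tailed weights as a way to keep individual neurons relevant at infinite width. Large-width distributions of NNs with $\alpha$-Stable weights, $\alpha\in(0,2)$, have since been found by \citet{Fav23}, \citet{Jun23} and \citet{Bor23}. Their training was studied by \citet{Fav22}, who considered
\begin{equation}\label{model}
\tilde f_m(W,x)=\frac{1}{(m\log m)^{1/\alpha}}f_m(W,x)
\end{equation}
with the learning rate $\eta_m=(\log m)^{2/\alpha}$. They showed that the rescaled tangent kernel at initialization converges in distribution to a random matrix, the $\alpha$-Stable NTK. Their main result (Theorem 5) states that if $x_1,\dots,x_k$ are \emph{linearly independent} unit vectors, then for every $\delta>0$ there is $\lambda_0>0$ such that, for large $m$ and with probability at least $1-\delta$,
\begin{equation}\label{old}
\Vert Y-\tilde f_m(W(t),X)\Vert^2\leq e^{-\lambda_0t}\,\Vert Y-\tilde f_m(W(0),X)\Vert^2\qquad(t\geq0).
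\end{equation}
This requires $k\leq d$, so the data can already be fitted by a linear function. The restriction is built into the method. The proof relies on the part of the kernel that comes from the outer weights, and the limit of that part has rank at most $2d$. Whether the other part stays constant, and whether training is equivalent to kernel regression, was left open. We know of no later result that removes the restriction or settles these questions.

\subsection{Our contributions}

Our main result, Theorem \ref{main}, covers every $\alpha\in(0,2)$ and every training set that a ReLU-NN of some width interpolates. We show that: i) with high probability, every trajectory converges to zero training error, and it reaches any fixed accuracy in time $O((\log m)^{\kappa_n})$, where
\begin{equation}\label{kappa}
\kappa_n=\frac1\alpha\sum_{p=1}^n\omega^p,\qquad\omega=\min\Big\{2-\alpha,\frac{2d}{d+1}\Big\},
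\end{equation}
and $n$ is an integer determined by the data; ii) for $Y$ outside finitely many proper subspaces, \eqref{old} holds with $\lambda_0(\log m)^{-\kappa_n}$ in place of $\lambda_0$; iii) if $\alpha>1$, then \eqref{old} holds for every $Y$ with a rate of order $(\log m)^{-\kappa_\infty}$, where
\[
\kappa_\infty=\frac{2-\alpha}{\alpha(\alpha-1)}
\]
does not depend on the data. For linearly independent inputs $n=0$, and ii) reduces to \eqref{old}.

Two further results show that the Gaussian picture does not carry over. Theorem \ref{kernel} shows that the kernel changes by an amount of order one, and that the trained NN differs from the kernel regression predictor, even for a single input. Theorem \ref{lower} gives three inputs in the plane for which $n=1$ and the exponent $\kappa_1$ is optimal. Hence \eqref{old} is false under the assumptions of \citet{Du19}.

The closest convergence result with a moving kernel is that of \citet{Car25}, for Gaussian weights and unequal scalings of the neurons. They split the kernel into a moving part and a frozen part, and they require the frozen part to keep a fixed positive share of the total. In our setting the share of the neurons with frozen inner weights vanishes as $m\to\infty$. Their splitting idea, combined with a choice of scale, gives iii), but it does not give i) or ii). For these we show that the error passes through at most $n$ plateaus, and we bound the time spent on each one. To leave a plateau we use a quantitative form of the escape argument of \citet{Chi18}; see also \citet{Woj20} and \citet{Pet26}. Those works concern infinitely many neurons and assume that the flow converges in some sense, which we do not. The indexing of stationary points by sets of activation patterns is known from \citet{Wan22}. The rapid alignment of neurons behind Theorems \ref{kernel} and \ref{lower} is known for small initializations \citep{Mae18,Bou25}, as is the motion from plateau to plateau \citep{Bou22}.

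\subsection{Organization of the paper}

Section \ref{sec2} defines the gradient flow and the subspaces that govern it. Section \ref{sec3} states the three theorems, and Section \ref{sec4} discusses what remains open. Appendix \ref{appA} contains the proofs, and Appendix \ref{appB} lists the standard facts that they use.

\section{$\alpha$-Stable ReLU-NNs and their gradient flow}\label{sec2}

We write $\mathrm{St}(\alpha,\sigma)$ for the law with characteristic function $\exp\{-\sigma^\alpha|z|^\alpha\}$. Throughout, $\alpha\in(0,2)$, the entries of $W(0)$ are i.i.d.\ $\mathrm{St}(\alpha,1)$, and $(X,Y)$ is fixed while $m$ grows. We set
\[
M=m^{1/\alpha},\qquad\Lambda=(\log m)^{1/\alpha},\qquad r(t)=Y-\tilde f_m(W(t),X)\in\R^k,
\]
and $\varphi(u)=(\phi(\langle u,x_1\rangle),\dots,\phi(\langle u,x_k\rangle))^T$. The gradient flow of the loss $\Vert r\Vert^2/2$, with learning rate $\eta_m=\Lambda^2$, is
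\begin{equation}\label{flow}
\dot u_i=\frac\Lambda M\,w_i\sum_{j=1}^k\sigma_{ij}r_jx_j,\qquad\dot w_i=\frac\Lambda M\langle\varphi(u_i),r\rangle.
\end{equation}
Here $\sigma_{ij}=I(\langle u_i,x_j\rangle>0)$ if $\langle u_i,x_j\rangle\neq0$, and otherwise $\sigma_{ij}$ may be any number in $[0,1]$. A \emph{trajectory} is a locally absolutely continuous curve on $[0,\infty)$ that satisfies \eqref{flow} for almost every $t$. Trajectories exist (Appendix \ref{appB}), but they need not be unique. When we say that a property holds with some probability, we mean that on an event of that probability, determined by $W(0)$, it holds for \emph{every} trajectory. Thus the convention for $\phi'(0)$ plays no role.

A \emph{face} is a non-empty level set of the map $u\mapsto(\mathrm{sign}\langle u,x_j\rangle)_{j\leq k}$. There are at most $3^k$ faces, and each one is a cone that is open in its linear span. For a face $F$, let $P_F$ be the orthogonal projection onto its span, and let $D_F$ be the diagonal matrix with entries $I(\langle u,x_j\rangle>0)$, for $u\in F$. Put $A_F=P_FXD_F$, and write $A(u)=A_F$ for $u\in F$. Then $\varphi(u)=A(u)^Tu$, and the range of $A_F^T$ is $V_F=\spn\varphi(F)$. By Lemma \ref{ident} below,
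\[
\dot r=-\big(H^{(1)}(t)+H^{(2)}(t)\big)r,
\]
where
\begin{equation}\label{kernels}
H^{(1)}=\sum_F\mu_FA_F^TA_F,\qquad\mu_F=\frac1{M^2}\sum_{i:\,u_i\in F}w_i^2,\qquad H^{(2)}=\frac1{M^2}\sum_{i=1}^m\varphi(u_i)\varphi(u_i)^T.
\end{equation}
When no $\langle u_i,x_j\rangle$ vanishes, these are the matrices $\tilde H_m^{(1)}$ and $\tilde H_m^{(2)}$ of \citet{Fav22}.

Let $e_1,\dots,e_d$ be the standard basis of $\R^d$, and define
\[
U=\spn\varphi(\R^d),\qquad V_0=\spn\{\varphi(e_a),\varphi(-e_a):a=1,\dots,d\}.
\]
Some ReLU-NN interpolates $(X,Y)$ if and only if $Y\in U$. If the inputs are non-zero and pairwise non-parallel then $U=\R^k$. Indeed, $u\mapsto\langle q,\varphi(u)\rangle$ is then not differentiable at a generic point of $x_j^\perp$ unless $q_j=0$. If the inputs are linearly independent then already $V_0=\R^k$, because $\varphi(e_a)-\varphi(-e_a)=X^Te_a$.

Let $\mathcal V$ be the finite family of the subspaces
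\[
V(\mathcal S)=V_0+\sum_{F\in\mathcal S}V_F,
\]
where $\mathcal S$ ranges over all sets of faces. It contains $V_0$ and $U$. For $Y\in U$, let $n=n(X,Y)$ be the number of distinct positive values of $\dist(Y,V)$ for $V\in\mathcal V$. We call $Y$ \emph{generic} if $U$ is the only member of $\mathcal V$ that contains it. The non-generic outputs form a finite union of proper subspaces of $U$, and $n$ is bounded in terms of $X$ alone.

\section{Large-width training dynamics on arbitrary data}\label{sec3}

\subsection{The tangent kernel during training}

The matrix $H^{(1)}$ is dominated by a few neurons whose outer weight is of order $M$. By \eqref{flow}, their inner weights start at order one and move at a speed of order $\Lambda\to\infty$. They therefore change face almost at once. The next theorem shows that this affects both the kernel and the predictions. Let
\[
\Theta_m(x,x')=\eta_m\langle\nabla_W\tilde f_m(W(0),x),\nabla_W\tilde f_m(W(0),x')\rangle
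\]
be the rescaled kernel at initialization. For $k=1$, kernel regression started from the initial NN predicts
\[
f_m^{\mathrm{ker}}(x)=\tilde f_m(W(0),x)+\frac{\Theta_m(x,x_1)}{\Theta_m(x_1,x_1)}\,r(0).
\]

\begin{theorem}\label{kernel}
Let $d=2$, $k=1$, $x_1=(1,0)^T$, $Y\in\R$ and $x=(-1,1)^T/\sqrt2$. For all $\delta>0$ and $t_0>0$ there is $c>0$ such that, for large $m$ and with probability at least $1-\delta$:
\begin{itemize}
\item[(i)] $H^{(1)}(t)\leq H^{(1)}(0)-c$ for every $t\geq t_0$;
\item[(ii)] $|\tilde f_m(W(t),x)-f_m^{\mathrm{ker}}(x)|\geq c$ for every $t\geq0$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{pfkernel}. The example satisfies the hypotheses of \citet[Theorem 5]{Fav22}. It shows that the equivalence proved by \citet{Aro19} for Gaussian NNs, whose $\alpha$-Stable analogue is asked for in \citet[Section 4]{Fav22}, does not hold.

\subsection{Convergence to zero training error}

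By Theorem \ref{kernel}, positivity of the kernel at initialization cannot be carried to later times by a perturbation argument. Convergence holds nevertheless. Recall $\kappa_n$ from \eqref{kappa}, with $\kappa_0=0$.

\begin{theorem}\label{main}
Let $\alpha\in(0,2)$, let $X$ be any $d\times k$ matrix, and let $Y\in U$ and $n=n(X,Y)$. For all $\delta>0$ and $\varepsilon>0$ there are $C,\lambda_0>0$ such that, for large $m$ and with probability at least $1-\delta$, the following hold.
\begin{itemize}
\item[(i)] $\Vert r(t)\Vert\leq\varepsilon$ for every $t\geq C(\log m)^{\kappa_n}$, and $r(t)\to0$ as $t\to\infty$.
\item[(ii)] If $Y$ is generic, then for every $t\geq0$
\[
\Vert Y-\tilde f_m(W(t),X)\Vert^2\leq\exp\Big(-\frac{\lambda_0t}{(\log m)^{\kappa_n}}\Big)\Vert Y-\tilde f_m(W(0),X)\Vert^2.
\]
\item[(iii)] If $\alpha>1$, then the inequality in (ii) holds with $\kappa_\infty=\frac{2-\alpha}{\alpha(\alpha-1)}$ in place of $\kappa_n$, whether or not $Y$ is generic.
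\end{itemize}
\end{theorem}

The proof is in Appendix \ref{pfmain}. If $V_0=U$, then every $Y\in U$ is generic and $n=0$, so (ii) gives \eqref{old}. This case includes all linearly independent inputs, and also sets of up to $2d$ inputs. If $V_0$ has codimension one in $U$, then $n\leq1$. For $\alpha>1$ the exponents $\kappa_n$ increase to $\kappa_\infty$, while for $\alpha\leq1$ they are unbounded.

The learning rate only rescales time. Hence (ii) gives exactly \eqref{old} if $\eta_m=(\log m)^{2/\alpha+\kappa_n}$, and similarly for (iii). Appending a constant coordinate to the inputs shows that the theorem covers NNs with $\alpha$-Stable hidden biases, for any distinct inputs and any outputs.

The exponent arises as follows. By time $T$, the neurons with $|w_i|\gg M/(\Lambda T)$ may have moved into faces where they are of no further use. The other neurons still contribute about $(\Lambda T)^{-\omega}$ to each $\mu_F$ with $F$ open. They can thus end a plateau in a time of order $(\Lambda T)^{\omega}$. Iterating $T\mapsto(\Lambda T)^\omega$ over $n$ plateaus, starting from $T=1$, gives $(\log m)^{\kappa_n}$.

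\subsection{A lower bound on the training time}

The next theorem shows that the slowdown does occur. Let $d=2$ and
\begin{equation}\label{example}
x_1=\tfrac15(4,3)^T,\qquad x_2=\tfrac1{\sqrt2}(1,1)^T,\qquad x_3=\tfrac15(3,4)^T,\qquad Y=\tfrac y5\,(19,\,3\sqrt2,\,19)^T,
\end{equation}
with $y>0$. The inputs are pairwise non-parallel unit vectors, $Y$ is generic, and $n=1$. Here $\kappa_1=\min\{2-\alpha,4/3\}/\alpha$.

\begin{theorem}\label{lower}
Let $\alpha\in(0,2)$. Put $T^\sharp=(\log m)^{\kappa_1}$ if $\alpha\neq2/3$, and $T^\sharp=(\log m)^{\kappa_1}/\log\log m$ if $\alpha=2/3$. For every sufficiently large $y$ there are $c,p_0>0$ such that, for the data \eqref{example}, for large $m$ and with probability at least $p_0$,
\[
\Vert Y-\tilde f_m(W(t),X)\Vert\geq y\qquad\text{for every }t\leq c\,T^\sharp.
\]
\end{theorem}

The proof is in Appendix \ref{pflower}. For these data, parts (i) and (ii) of Theorem \ref{main} are therefore false with any exponent smaller than $\kappa_1$. The initial kernel gives no sign of this. Its least eigenvalue is bounded away from zero in probability, because so is $\mu_F(0)$ for every open face. The example is in the spirit of the three-point example of \citet{Bou25}, where a small initialization leads to a spurious stationary point. Here the neurons with smaller outer weights eventually repair the damage.

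\section{Discussion}\label{sec4}

Wide $\alpha$-Stable ReLU-NNs fit every training set that can be fitted, although they do not follow their tangent kernel. Compared with Gaussian NNs, the cost is at most a power of $\log m$ in the time needed to reach a fixed accuracy, and such a cost cannot be avoided in general.

Several questions remain. We proved that $\kappa_n$ is attained for $n=1$, but we do not know whether it is attained for $n\geq2$, nor whether $\kappa_\infty$ is the best exponent that is valid for all data. For $\alpha\leq1$ and non-generic $Y$, we proved convergence to zero error and a bound on the time to fixed accuracy, but not a linear rate. Our constants depend on the data through the arrangement of the hyperplanes $x_j^\perp$, and we have not estimated them. Finally, discrete gradient descent and deep NNs are not covered. Theorem \ref{kernel} suggests that an analysis of deep $\alpha$-Stable NNs will also have to allow for a moving kernel.

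\appendix

\section{Proofs}\label{appA}

We write $|\cdot|$ for the Euclidean norm, $f(t)=\tilde f_m(W(t),X)$, $u_i^0=u_i(0)$, $w_i^0=w_i(0)$ and $H=H^{(1)}+H^{(2)}$. We also set
\[
\D(t)=\langle r(t),H(t)r(t)\rangle,\qquad R(t)=\int_0^t|r(s)|\,\ddr s,\qquad T_p=(\log m)^{\kappa_p},
\]
so that $T_0=1$ and $T_p=(\Lambda T_{p-1})^\omega$. The constants $c$ and $C$ are positive, do not depend on $m$, and may change from line to line. The constant $C_X$ depends only on $X$. Terms $O_\P(\cdot)$ and $o_\P(\cdot)$ are functions of $W(0)$ alone. Differential identities and inequalities hold for almost every $t$. Facts (B1)--(B4) are in Appendix \ref{appB}.

\subsection{Preliminary results}

\begin{lem}\label{ident}
Along every trajectory,
\begin{equation}\label{reduced}
\dot u_i=\frac\Lambda Mw_iA(u_i)r,\qquad\frac{\ddr}{\ddr t}\varphi(u_i)=A(u_i)^T\dot u_i,\qquad\dot r=-Hr.
\end{equation}
Moreover, $|r|$ is non-increasing, and
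\begin{equation}\label{displ}
|W(t)-W(0)|^2\leq\Lambda^2|r(0)|\,R(t).
\end{equation}
\end{lem}

\begin{proof}
An absolutely continuous function has zero derivative almost everywhere on its zero set. Apply this to each $\langle u_i,x_j\rangle$. For almost every $t$, the vector $\dot u_i$ then lies in the span of the face $F$ of $u_i$, and $\frac{\ddr}{\ddr t}\varphi(u_i)=D_FX^T\dot u_i=A_F^T\dot u_i$. Applying $P_F$ to \eqref{flow} gives the first identity, since $P_Fx_j=0$ whenever $\langle u_i,x_j\rangle=0$. Differentiating $f=(M\Lambda)^{-1}\sum_iw_i\varphi(u_i)$ gives the third.

It follows that $\D=-\frac12\frac{\ddr}{\ddr t}|r|^2=\Lambda^{-2}|\dot W|^2$. If $r$ vanishes, then $W$ is constant from that time on. Before that time $\D/|r|=-\frac{\ddr}{\ddr t}|r|$, and the Cauchy--Schwarz inequality gives $(\int_0^t\sqrt\D)^2\leq R(t)\int_0^t\D/|r|\leq R(t)|r(0)|$.
\end{proof}

Let $\hat u_i$ be obtained from $u_i^0$ by keeping its coordinate of largest modulus and setting the others to zero. Put $\xi_i=|u_i^0-\hat u_i|$ and $S_a^\pm=M^{-2}\sum_i\phi(\pm\hat u_{ia})^2$, and define
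\[
\hat H=\frac1{M^2}\sum_i\varphi(\hat u_i)\varphi(\hat u_i)^T=\sum_{a,\pm}S_a^\pm\,\varphi(\pm e_a)\varphi(\pm e_a)^T.
\]
A large value of $\xi_i$ requires two large coordinates, so
\begin{equation}\label{xitail}
\P(\xi_i>x)\leq Cx^{-2\alpha}.
\end{equation}

\begin{lem}\label{init}
The following hold as $m\to\infty$.
\begin{itemize}
\item[(a)] $|f(0)|=O_\P(1)$ and $\dist(f(0),V_0)=o_\P(1)$.
\item[(b)] $S_a^\pm$, $1/S_a^\pm$ and $M^{-2}\sum_i(w_i^0)^2$ are $O_\P(1)$, and $M^{-2}\sum_i\xi_i^2=O_\P(m^{-\beta_0})$ for some $\beta_0>0$.
\item[(c)] Fix $p\geq1$, and put $L=\Lambda T_p$ and $\bar w_i=|w_i^0|+L$. Then
\[
\frac1{M\Lambda}\sum_i\bar w_i\min\{|u_i^0|,\,L\bar w_i/M\}=o_\P(1).
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Condition on the $u_i^0$ and use (B2). Each coordinate of $f(0)$ is Stable, with scale at most $C(M\Lambda)^{-1}(\sum_i|u_i^0|^\alpha)^{1/\alpha}$. This is $O_\P(1)$ by (B3). Each coordinate of $f(0)-(M\Lambda)^{-1}\sum_iw_i^0\varphi(\hat u_i)$ has scale at most $C(M\Lambda)^{-1}(\sum_i\xi_i^\alpha)^{1/\alpha}$. This is $O_\P(1/\Lambda)$ by \eqref{xitail}. Finally, $\varphi(\hat u_i)\in V_0$.

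(b) The first three claims follow from (B3). For the last one, take $\alpha<\gamma<\min\{2,2\alpha\}$. Then $(\sum_i\xi_i^2)^{1/2}\leq(\sum_i\xi_i^\gamma)^{1/\gamma}=O_\P(m^{1/\gamma})$.

(c) Put $b=M/L$. For the terms with $|w_i^0|\leq b$ we bound the minimum by $\bar w_i/b$. By (B1) and $m=M^\alpha$, their contribution has expectation at most
\[
\frac{Cm(b^{2-\alpha}+L^2)}{M\Lambda b}\leq\frac{CL^{\alpha-1}}{\Lambda}.
\]
For the other terms $\bar w_i\leq2|w_i^0|$, and we bound the minimum by $|u_i^0|$. Let $\gamma\leq1$ and $0<\gamma<\alpha$. By subadditivity of $x\mapsto x^\gamma$, their contribution has $\gamma$-th moment at most
\[
\frac{Cm\,b^{\gamma-\alpha}}{(M\Lambda)^\gamma}=\frac{CL^{\alpha-\gamma}}{\Lambda^\gamma}.
\]
If $\alpha\leq1$, both bounds tend to zero when $\gamma$ is close enough to $\alpha$, since $L$ is a power of $\Lambda$. If $\alpha>1$, take $\gamma=1$. Then $\alpha-1=1-\omega$ and $L=\Lambda^{1+\omega+\dots+\omega^p}$, so $L^{\alpha-1}/\Lambda=\Lambda^{-\omega^{p+1}}\to0$.
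\end{proof}

The next lemma shows that $H^{(2)}$ is frozen. It also shows that, up to a small error, $f(t)$ is spanned by $V_0$ and by the faces with a large $\mu_F$.

\begin{lem}\label{horizon}
Fix $p\geq1$ and $\delta>0$, and let $L$ and $\bar w_i$ be as in Lemma \ref{init}. There are $K\geq1$, $\beta>0$ and numbers $\epsilon_m\to0$ such that, for large $m$ and with probability at least $1-\delta$, the following hold. The quantities $|r(0)|$, $S_a^\pm$, $1/S_a^\pm$ and $M^{-2}\sum_i(w_i^0)^2$ are at most $K$. Whenever $R(t)\leq T_p$:
\begin{itemize}
\item[(a)] $|W(t)-W(0)|\leq L$, and $|u_i(t)-u_i^0|\leq C_XL\bar w_i/M$ for every $i$;
\item[(b)] $\Vert H^{(2)}(t)-\hat H\Vert\leq m^{-\beta}$;
\item[(c)] for every set $\mathcal S$ of faces,
\[
\dist(f(t),V(\mathcal S))\leq C_X\sum_{F\notin\mathcal S}\sqrt{K\mu_F(t)R(t)}+\epsilon_m.
\]
\end{itemize}
\end{lem}

\begin{proof}
The bounds by $K$ follow from Lemma \ref{init}. For large $m$ we have $K\leq T_p$, so \eqref{displ} gives the first bound in (a). Hence $|w_i(t)|\leq\bar w_i$, and \eqref{reduced} gives the second.

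For (b), write $H^{(2)}=J^TJ$ and $\hat H=\hat J^T\hat J$, where $J$ and $\hat J$ have rows $\varphi(u_i(t))^T/M$ and $\varphi(\hat u_i)^T/M$. In the Frobenius norm, $\hat J$ is $O_\P(1)$ and
\begin{equation}\label{Jbound}
\Vert J-\hat J\Vert_F\leq\frac{C_X}{M}\Big(L+\big(\textstyle\sum_i\xi_i^2\big)^{1/2}\Big).
\end{equation}
By Lemma \ref{init}(b), this is $O_\P$ of a negative power of $m$.

For (c), write $u_i$ and $w_i$ for the values at time $t$. Then
\begin{align*}
f(t)=f(0)&+\frac1{M\Lambda}\sum_i(w_i-w_i^0)\varphi(u_i^0)+\frac1{M\Lambda}\sum_iw_i\big[A(u_i)^Tu_i^0-\varphi(u_i^0)\big]\\
&+\frac1{M\Lambda}\sum_iw_iA(u_i)^T(u_i-u_i^0).
\end{align*}
The first term is within $o_\P(1)$ of $V_0$. The second is within $C_XL(\sum_i\xi_i^2)^{1/2}/(M\Lambda)=o_\P(1)$ of $V_0$. The bracket in the third term also equals $A(u_i)^T(u_i^0-u_i)+\varphi(u_i)-\varphi(u_i^0)$. Its norm is therefore at most $C_X\min\{|u_i^0|,|u_i-u_i^0|\}$, and the third term is bounded by $o_\P(1)$, by (a) and Lemma \ref{init}(c). In the last term, the neurons in a face $F$ contribute a vector of $V_F$. By the Cauchy--Schwarz inequality and \eqref{displ}, its norm is at most $C_X\sqrt{K\mu_FR}$.
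\end{proof}

\subsection{Proof of Theorem \ref{kernel}}\label{pfkernel}

We work on the event of Lemma \ref{horizon} with $p=1$, and we discard finitely many further events of arbitrarily small probability. Here $\hat H=S_1^+$, so $1/(2K)\leq H(t)\leq C$ as long as $R(t)\leq T_1$. Hence $R(t)\leq2K^2$ for every $t$, and the lemma applies at all times. The residual keeps its sign, and $|r(t)|\geq e^{-Ct}|r(0)|$. By \citet[Theorem 1]{Fav22}, $f(0)$ converges weakly to a non-degenerate Stable law, so we may assume that $|r(0)|\geq c$. Thus $R(t_0)\geq c$. By \eqref{reduced},
\[
\dot u_{i1}=\frac\Lambda Mw_ir\,I(u_{i1}>0),\qquad\dot u_{i2}=0.
\]
A neuron with $u_{i1}^0<0$ never moves, and a neuron with $u_{i1}^0>0$ satisfies $u_{i1}(t)\geq0$ for all $t$.

(i) By (B3), we may assume that for each sign there is a neuron with $0<u_{i1}^0<1$ and $\pm w_i^0\geq c_1M$. Take the one whose sign is opposite to that of $r(0)$. While $u_{i1}>0$ we have $\dot u_{i1}\leq-c_1\Lambda|r|/2$. Since $\Lambda R(t_0)\to\infty$, it follows that $u_{i1}(t)=0$ for all $t\geq t_0$, when $m$ is large. No inactive neuron becomes active, and $|w(t)-w(0)|/M\leq L/M\to0$. Therefore $H^{(1)}(t)\leq H^{(1)}(0)-c_1^2/2$ for $t\geq t_0$.

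(ii) The difference $\tilde f_m(W(t),x)-\tilde f_m(W(0),x)$ equals
\[
\frac1{M\Lambda}\sum_iw_i(t)\big[\phi(\langle u_i(t),x\rangle)-\phi(\langle u_i^0,x\rangle)\big]+\int_0^tr(s)\,\frac1{M^2}\sum_i\phi(u_{i1}(s))\,\phi(\langle u_i^0,x\rangle)\,\ddr s.
\]
For a neuron that moves, both terms in the bracket lie in $[0,|u_{i2}^0|]$. The bracket is thus at most $\min\{|u_i^0|,|u_i(t)-u_i^0|\}$ in modulus, and the first sum is bounded by $o_\P(1)$, by Lemma \ref{init}(c). Next, $\phi(\hat u_{i1})\phi(\langle\hat u_i,x\rangle)=0$ for every $i$. By \eqref{Jbound}, applied to $x_1$ and to $x$, the normalized sum in the integral is bounded by $o_\P(1)$, uniformly in $s$. Hence $\tilde f_m(W(t),x)$ stays within $o_\P(1)$ of its initial value for all $t$.

The same estimate gives
\[
\Theta_m(x,x_1)=-\frac1{\sqrt2\,M^2}\sum_i(w_i^0)^2I(u_{i2}^0>u_{i1}^0>0)+o_\P(1),
\]
which is bounded away from zero in probability, by (B3). Since $\Theta_m(x_1,x_1)\leq C$ and $|r(0)|\geq c$, we get $|f_m^{\mathrm{ker}}(x)-\tilde f_m(W(0),x)|\geq c$. This proves (ii). \qed

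\subsection{Proof of Theorem \ref{main}}\label{pfmain}

We first find neurons that have not left a given cone by a given stage of the training. Call a time $t$ \emph{admissible} if $\Lambda^2|r(0)|R(t)\leq M$. If $|r(0)|\leq K$ and $R(t)$ is at most a fixed power of $\log m$, then $t$ is admissible for large $m$.

\begin{lem}\label{reserve}
Let $B\subset\R^d$ be an open ball, let $s\in\{-1,1\}$ and let $\delta>0$. There is $c>0$ with the following property. Let $\bar R=\bar R_m\geq1$ be any deterministic sequence that is bounded by a power of $\log m$. For large $m$ and with probability at least $1-\delta$, there is a set $\mathcal I$ of neurons such that, at every admissible time $t$:
\begin{itemize}
\item[(a)] $sw_i(t)>0$ for $i\in\mathcal I$, and $M^{-2}\sum_{i\in\mathcal I}w_i(t)^2\geq c(\Lambda\bar R)^{-\omega}$;
\item[(b)] if $R(t)\leq\bar R$, then $u_i(t)$ is a positive multiple of a point of $B$, for every $i\in\mathcal I$.
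\end{itemize}
\end{lem}

\begin{proof}
Let $B$ have centre $v$ and radius $2\varrho$. For $h\geq1$ to be chosen, put $b=c_1hM/(\Lambda\bar R)$ and
\[
\mathcal I=\{i:\ |u_i^0-hv|<h\varrho,\ \ b\leq sw_i^0\leq2b\}.
\]
For large $m$ we have $b\geq2\sqrt M$. By \eqref{displ}, $b/2\leq sw_i(t)\leq3b$ at admissible times, for $i\in\mathcal I$. If also $R(t)\leq\bar R$, then $|u_i(t)-u_i^0|\leq3C_Xc_1h$. Choosing $c_1=\varrho/(3C_X)$ gives $u_i(t)\in hB$, which is (b).

By (B1), the cardinality of $\mathcal I$ is binomial with mean at least
\[
c_2\,m\,h^{-d\alpha}b^{-\alpha}=c_3\big(\Lambda\bar R/h^{d+1}\big)^\alpha.
\]
Each neuron of $\mathcal I$ contributes at least $c_1^2h^2/(2\Lambda\bar R)^2$ to the sum in (a). If $\omega=2-\alpha$, take $h=1$. The mean then diverges, and $|\mathcal I|$ exceeds half of it with probability tending to one. This gives (a). Otherwise, take $h=c_4(\Lambda\bar R)^{1/(d+1)}$, with $c_4$ so small that the mean is at least $\log(1/\delta)$. Then $\mathcal I$ is non-empty with probability at least $1-\delta$, and a single neuron gives (a) with $\omega=2d/(d+1)$. None of the constants depends on $\bar R$.
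\end{proof}

From now on $Y\in U$, so that $r(t)\in U$ for all $t$. Let $P_V$ denote the orthogonal projection onto $V$. The plateaus correspond to the points of the finite set
\[
\mathcal R=\{Y-P_VY:V\in\mathcal V\}\setminus\{0\}.
\]
These points lie in $U$, they are orthogonal to $V_0$, and their norms take $n$ values. Choose $\zeta>0$ so small that, for $q\in\mathcal R$ and $|r-q|\leq\zeta$, we have $|r|\geq|q|/2$, and $|A_F(r-q)|\leq|A_Fq|/2$ for every face with $A_Fq\neq0$. Let $\gamma>0$ be the least non-zero value of $|A_Fq|/2$. For such $q$ and $r$, and for every face $F$,
\begin{equation}\label{near}
0\leq\langle A_Fq,A_Fr\rangle\leq2|A_Fr|^2,\qquad\text{and}\qquad|A_Fr|\geq\gamma\ \text{ if }A_Fq\neq0.
\end{equation}
Then choose $\zeta'\in(0,\zeta)$ such that
\begin{equation}\label{zeta}
4|q|\zeta'+\zeta'^2<\zeta^2\qquad\text{for every }q\in\mathcal R.
\end{equation}
If $n=0$, then $\mathcal R$ is empty and we set $\dist(r,\mathcal R)=\infty$.

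In the next two lemmas we work on the event of Lemma \ref{horizon} with $p=n+1$, at times with $R(t)\leq T_{n+1}$, and with $m$ large. The first lemma shows that the error decreases quickly away from the plateaus.

\begin{lem}\label{away}
Let $\varepsilon>0$, or let $\varepsilon=0$ if $Y$ is generic. There is $c_\ast>0$ such that, whenever $|r|>\varepsilon$ and $\dist(r,\mathcal R)>\zeta'$,
\[
\D\geq\frac{c_\ast|r|^2}{1+R}.
\]
\end{lem}

\begin{proof}
For $\theta\in(0,1)$, let $\mathcal S=\{F:\mu_F\geq\theta^2/(1+R)\}$ and $V=V(\mathcal S)$. The quadratic form
\[
r\mapsto\sum_{F\in\mathcal S}|A_Fr|^2+\sum_{a,\pm}\langle\varphi(\pm e_a),r\rangle^2
\]
has null space $V^\perp$, and there are finitely many sets $\mathcal S$. By Lemma \ref{horizon}(b), it follows that
\begin{equation}\label{coerc}
\D\geq\frac{c\,\theta^2}{1+R}|P_Vr|^2-m^{-\beta}|r|^2.
\end{equation}
By Lemma \ref{horizon}(c),
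\[
\big|(r-P_Vr)-(Y-P_VY)\big|=\dist(f,V)\leq C\theta+\epsilon_m.
\]
Fix $\theta$ so small that, for large $m$, the right side is at most $\zeta'/2$ if $n\geq1$, and at most $\varepsilon/2$ if $\varepsilon>0$. There are three cases.
\begin{itemize}
\item If $Y\notin V$, then $Y-P_VY\in\mathcal R$. Hence $|P_Vr|\geq\zeta'/2\geq\zeta'|r|/(2K)$.
\item If $Y\in V$ and $Y$ is generic, then $V=U$ and $P_Vr=r$.
\item If $Y\in V$ and $\varepsilon>0$, then $|r-P_Vr|\leq\varepsilon/2$. Hence $|P_Vr|\geq|r|/2$.
\end{itemize}
In each case $|P_Vr|\geq c|r|$. Since $m^{-\beta}(1+T_{n+1})\to0$, the claim follows from \eqref{coerc}.
\end{proof}

The second lemma shows that leaving a plateau lowers the error by a definite amount. It is a continuous-time relative of the estimates of \citet{Kir09} for products of projections.

\begin{lem}\label{trap}
Let $q\in\mathcal R$. Suppose that $|r(t)-q|\leq\zeta'$, and that $t'>t$ is the first later time with $|r(t')-q|=\zeta$. Then $|r(t')|<|q|-\zeta'$.
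\end{lem}

\begin{proof}
On $[t,t']$, \eqref{near} gives $\langle q,H^{(1)}r\rangle\leq2\D$. Since $\hat Hq=0$, we also have $|\langle q,H^{(2)}r\rangle|\leq m^{-\beta}|q||r|$. Therefore
\[
\frac{\ddr}{\ddr s}\big(|r-q|^2+|r|^2\big)=-4\D+2\langle q,Hr\rangle\leq2m^{-\beta}|q||r|.
\]
Integrating gives
\[
|r(t')|^2\leq(|q|+\zeta')^2+\zeta'^2-\zeta^2+2m^{-\beta}|q|T_{n+1}.
\]
By \eqref{zeta}, the right side is smaller than $(|q|-\zeta')^2$ for large $m$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
We use finitely many events of high probability, and we divide $\delta$ among them.

\emph{Step 1: at most $n$ plateaus.} Take $\varepsilon>0$ for (i), and $\varepsilon=0$ for (ii). Let $\tau\in[0,\infty]$ be the first time at which $R=T_{n+1}$ or $|r|\leq\varepsilon$. Set $t_0'=0$. Let $t_p$ be the first time in $[t_{p-1}',\infty)$ at which $r$ is within $\zeta'$ of some $q_p\in\mathcal R$. Let $t_p'$ be the first later time at which $|r-q_p|=\zeta$. All these times are truncated at $\tau$. By Lemma \ref{trap} and the monotonicity of $|r|$, the norms $|q_p|$ of the points visited before $\tau$ are strictly decreasing. There are thus at most $n$ visits, and $t_{n+1}=\tau$.

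\emph{Step 2: between plateaus.} On $[t_{p-1}',t_p)$, Lemma \ref{away} gives $-\frac{\ddr}{\ddr t}|r|\geq c_\ast\dot R/(1+R)$. Since $|r(0)|\leq K$, the quantity $1+R$ grows on this interval by a factor of at most $C_0=e^{K/c_\ast}$.

\emph{Step 3: on a plateau.} We show by induction that there are constants $C_0\leq C_1\leq\dots\leq C_n$ such that
\begin{equation}\label{induct}
1+R(t_{p+1})\leq C_pT_p\qquad(p=0,\dots,n).
\end{equation}
Step 2 gives the case $p=0$. Each $q\in\mathcal R$ is a non-zero vector of $U$. Hence there are an open ball $B_q$ and a sign $s_q$ such that $s_q\langle q,\varphi(u)\rangle>0$ on $B_q$. Given $C_{p-1}$, apply Lemma \ref{reserve} to every pair $(B_q,s_q)$, with $\bar R=C_{p-1}T_{p-1}$.

Suppose that $t_p<\tau$, and let $\mathcal I$ be the set obtained for $q=q_p$. For $i\in\mathcal I$ we have $s_q\langle q,\varphi(u_i(t_p))\rangle>0$, by the induction hypothesis and Lemma \ref{reserve}(b). On $[t_p,t_p')$, \eqref{reduced}, \eqref{near} and Lemma \ref{reserve}(a) give
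\[
\frac{\ddr}{\ddr t}\,s_q\langle q,\varphi(u_i)\rangle=\frac\Lambda M\,s_qw_i\,\langle A(u_i)q,A(u_i)r\rangle\geq0.
\]
Hence $\langle A(u_i)q,u_i\rangle=\langle q,\varphi(u_i)\rangle$ does not vanish on this interval, however far the neuron moves. In particular $A(u_i)q\neq0$, and \eqref{near} gives $|A(u_i)r|\geq\gamma$. Therefore
\begin{equation}\label{plateau}
\D\geq c\,\gamma^2(\Lambda C_{p-1}T_{p-1})^{-\omega}=\frac{c_p}{T_p}\qquad\text{on }[t_p,t_p'),
\end{equation}
with a constant $c_p>0$. Since $\int_0^\infty\D\leq K^2$, we get $t_p'-t_p\leq K^2T_p/c_p$, and so $R(t_p')-R(t_p)\leq K^3T_p/c_p$. Together with Step 2, this proves \eqref{induct} with $C_p=C_0(C_{p-1}+K^3/c_p)$.

\emph{Step 4: the rates in (i) and (ii).} For large $m$, \eqref{induct} gives $1+R(\tau)\leq C_nT_n<T_{n+1}$. So $\tau$ is the first time at which $|r|\leq\varepsilon$. If $\varepsilon>0$, then $\tau\leq R(\tau)/\varepsilon\leq C_nT_n/\varepsilon$, which is the first claim in (i). If $\varepsilon=0$, then Lemma \ref{away}, \eqref{plateau} and $|r|\leq K$ give $\D\geq c|r|^2/T_n$ on $[0,\tau)$. Since $\frac{\ddr}{\ddr t}|r|^2=-2\D$, this proves (ii).

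\emph{Step 5: the limit in (i).} Fix $m$ and a trajectory. By \eqref{displ}, $|W(t)|^2=O(1+t)$. Since $\D$ is integrable and $1/(1+t)$ is not, there are times $s_l\to\infty$ with $\D(s_l)|W(s_l)|^2\to0$. We may assume that $r(s_l)$ converges to some $r_\infty$.

Let $F$ be a face with $A_Fr_\infty\neq0$. Then $\mu_F(s_l)|W(s_l)|^2\to0$. The neurons in $F$ contribute to $f(s_l)$ a vector of norm at most $C_X\sqrt{\mu_F}\,|W|/\Lambda$, which therefore tends to zero. Let $V'$ be the sum of the spaces $V_F$ with $A_Fr_\infty=0$. We have shown that $Y-r_\infty\in V'$, while $r_\infty\perp V'$ by definition. Hence
\[
\lim_{t\to\infty}|r(t)|=\dist(Y,V').
\]
The possible values of the right side form a finite set that does not depend on $m$. Apply Step 4 with an $\varepsilon$ smaller than every positive element of this set. The limit must then be zero.

\emph{Step 6: proof of (iii).} Let $\alpha>1$, so that $\omega=2-\alpha<1$. The union of the open faces is dense, so their spaces $V_F$ span $U$. Apply Lemma \ref{reserve} to a ball in each open face, with $\bar R=N(\log m)^{\kappa_\infty}$ for a constant $N\geq1$. Note that $(\Lambda\bar R)^\omega=N^\omega(\log m)^{\kappa_\infty}$. As long as $R(t)\leq\bar R$, every open face has $\mu_F\geq c(\Lambda\bar R)^{-\omega}$. Since $r\in U$, this gives
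\[
\D\geq c'N^{-\omega}(\log m)^{-\kappa_\infty}|r|^2,
\]
where $c'$ does not depend on $N$. Consequently $R(t)\leq KN^\omega(\log m)^{\kappa_\infty}/c'$, which is at most $\bar R/2$ if $N$ is large. By continuity $R$ never reaches $\bar R$, and the bound on $\D$ holds at all times.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{pflower}

Put $q=(1,-7\sqrt2/5,1)^T$ and $v=(2,2)^T$. Then $Xq=0$ and $Y=y(X^Tv+q)$. We have $\varphi(e_a)=X^Te_a$ and $\varphi(-e_a)=0$. Hence $V_0=q^\perp$ and $\hat H=X^T\mathrm{diag}(S_1^+,S_2^+)X$. Also $XX^Tv=\nu v$ with $\nu=74/25$.

\emph{In this proof $r$ denotes the residual divided by $y$.} It still solves $\dot r=-Hr$. We use \eqref{near} and \eqref{zeta} for this $q$, and the constants $c$ and $C$ are absolute until Step 4.

Let $Q(u)=\langle q,\varphi(u)\rangle$. Since $\phi$ is subadditive, $Q\geq0$. Let $\xi(u)=\min\{|u_1|,|u_2|\}$ for $u\in\R^2$. Outside the cone $\mathcal C=\{u:\langle u,x_1\rangle\langle u,x_3\rangle\leq0\}$, the three numbers $\langle u,x_j\rangle$ have the same strict sign, so that $A(u)q=0$ and $Q(u)=0$. On $\mathcal C$ we have $|u|\leq C\xi(u)$. Thus $Q\leq C\xi$ everywhere.

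We choose constants in the order $t_0,\theta,\zeta,\zeta',t_1,\epsilon$, and none of them depends on $y$. By (B4) and the independence of the two layers, the event
\[
|S_1^+-1|\leq\epsilon,\qquad|S_2^+-1|\leq\epsilon,\qquad M^{-2}\sum_i(w_i^0)^2\leq\epsilon
\]
has probability at least $4p_0$ for large $m$, where $p_0=p_0(\epsilon)>0$. Take $y$ so large that $|f(0)|\leq\epsilon y$ with probability at least $1-p_0$. We work on both events, and on the event of Lemma \ref{horizon} with $p=2$ and $\delta=p_0$. For large $m$, that lemma applies at all times $t\leq T_1$, and we consider only such times. In particular $\sum_F\mu_F\leq2\epsilon$ and $\Vert H-X^TX\Vert\leq C\epsilon$.

For the neurons with $|w_i^0|\geq\sqrt M$, put $z_i=Mu_i/(y\Lambda|w_i^0|)$. Then
\[
\dot z_i=\chi_iA(z_i)r,\qquad\chi_i=w_i/|w_i^0|,\qquad|\chi_i-\mathrm{sign}(w_i^0)|\leq L/\sqrt M.
\]
Call a neuron \emph{heavy} if $|w_i^0|\geq\sqrt M$ and $\xi(z_i(0))\leq\theta$, and \emph{light} otherwise.

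\emph{Step 1: the heavy neurons with $w_i^0>0$ leave $\mathcal C$.} The function $r^\circ(t)=q+e^{-\nu t}X^Tv$ solves $\dot r^\circ=-X^TXr^\circ$. Since $H$ is positive semi-definite,
\begin{equation}\label{compare}
|r(t)-r^\circ(t)|\leq C\epsilon(1+t).
\end{equation}
The coordinates of $r^\circ(0)$ are positive. So there are $t_0,c_0>0$ such that $r_j\geq c_0$ on $[0,t_0]$ for every $j$, if $\epsilon$ is small.

Consider a heavy neuron with $w_i^0>0$. Almost surely, no $\langle z_i(0),x_j\rangle$ is zero. If all three are negative, the neuron never moves and $A(z_i)=0$. Otherwise one is positive, and all are at least $-C\theta$, because either all are positive or $z_i(0)\in\mathcal C$. We have $\langle x_j,x_l\rangle\geq24/25$ for all $j,l$. By \eqref{flow}, the positive one therefore stays positive on $[0,t_0]$, and all three increase there at a rate of at least $c_0/3$. Fix $\theta$ so small that $\langle z_i(t_0),x_j\rangle\geq3\theta$ for every $j$.

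While all three are positive, $A(z_i)=X$, and so
\begin{equation}\label{drift}
z_i(t)=z_i(t_0)+\int_{t_0}^tXr\,\ddr s+o(1).
\end{equation}
Given $\zeta$ and $\zeta'$, choose $t_1\geq t_0$ with $|r^\circ(t_1)-q|\leq\zeta'/2$. We have $\langle Xr^\circ,x_j\rangle=\nu e^{-\nu t}\langle v,x_j\rangle>0$. For small $\epsilon$ and large $m$, \eqref{compare} and \eqref{drift} then give $\langle z_i(t),x_j\rangle\geq2\theta$ on $[t_0,t_1]$, and also $|r(t_1)-q|\leq\zeta'$.

\emph{Step 2: these neurons do not return during the plateau.} Let $t_2$ be the first time after $t_1$ at which $|r-q|=\zeta$, truncated at $T_1$. Let $\mu_\ast$ be the sum of the $\mu_F$ over the faces with $A_Fq\neq0$. On $[t_1,t_2]$, \eqref{near} gives $\D\geq\gamma^2\mu_\ast$. Also $\int_{t_1}^{t_2}\D\leq2|q|\zeta$, because $|r|$ stays within $\zeta$ of $|q|$. Hence $\int_{t_1}^{t_2}\mu_\ast\leq C\zeta$.

Let $g=P_{V_0}r$. If $A_Fq=0$, then $\langle A_Fg,A_Fr\rangle=|A_Fg|^2\geq0$. Moreover $\langle g,\hat Hr\rangle\geq c|g|^2$. It follows that
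\[
\frac{\ddr}{\ddr t}|g|\leq-c|g|+C\mu_\ast+Cm^{-\beta}.
\]
Since $|g(t_1)|\leq\zeta$, we get $\int_{t_1}^{t_2}|Xr|=\int_{t_1}^{t_2}|Xg|\leq C\zeta$ for large $m$. Fix $\zeta$ so small that this is at most $\theta$. By \eqref{drift}, the neurons considered in Step 1 satisfy $A(z_i)q=0$ throughout $[t_1,t_2]$.

\emph{Step 3: only light neurons can end the plateau.} For $t\in[t_1,t_2]$,
\[
\langle q,r(t_1)-r(t)\rangle=\int_{t_1}^t\frac1{M^2}\sum_iw_i^2\,\langle A(u_i)q,A(u_i)r\rangle\,\ddr s+o(1),
\]
and every term of the sum is non-negative, by \eqref{near}. The heavy neurons with $w_i^0>0$ contribute nothing. For a heavy neuron with $w_i^0<0$, we have $\frac{\ddr}{\ddr t}Q(z_i)=\chi_i\langle A(z_i)q,A(z_i)r\rangle$ and $\chi_i\leq-1/2$. Since $Q\geq0$,
\[
\int_{t_1}^t\langle A(z_i)q,A(z_i)r\rangle\,\ddr s\leq2Q(z_i(t_1))\leq C(1+t_1).
\]
These neurons thus contribute at most $C\epsilon(1+t_1)$ in total. The light neurons contribute at most $C\mu_{\mathrm{light}}\,t+o(1)$, where $\mu_{\mathrm{light}}$ is the sum of $(w_i^0/M)^2$ over the light neurons. Using $|r(t)|\leq|q|+\zeta'$ and $\langle q,r(t_1)\rangle\geq|q|^2-|q|\zeta'$, we obtain
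\[
|r(t)-q|^2\leq4|q|\zeta'+\zeta'^2+C\epsilon(1+t_1)+C\mu_{\mathrm{light}}\,t+o(1).
\]
By \eqref{zeta}, for small $\epsilon$ the right side is below $\zeta^2$ whenever $t\leq c/\mu_{\mathrm{light}}$. Hence $t_2\geq\min\{T_1,c/\mu_{\mathrm{light}}\}$. Up to time $t_2$ we have $|r|\geq|q|/2>1$.

\emph{Step 4: the size of $\mu_{\mathrm{light}}$.} It remains to prove that $\mu_{\mathrm{light}}=O_\P(1/T^\sharp)$, since we may then discard one more event of probability $p_0$. By (B1), the neurons with $|w_i^0|<\sqrt M$ contribute $O_\P(M^{(\alpha-2)/2})$, which is negligible.

Put $a_i=|w_i^0|/M$. The other light neurons satisfy $\xi_i>\theta y\Lambda a_i$. By (B1), \eqref{xitail} and independence, the expected number of them with $a_i\in\ddr a$ is at most
\[
Ca^{-1-\alpha}\min\{1,(\Lambda a)^{-2\alpha}\}\,\ddr a.
\]
For a constant $N$, the probability that one of them has $a_i>N\Lambda^{-2/3}$ is therefore at most $CN^{-3\alpha}$. This is small when $N$ is large. The expected sum of $a_i^2$ over the remaining ones is at most
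\[
C\Lambda^{\alpha-2}\int_0^{N\Lambda^{1/3}}x^{1-\alpha}\min\{1,x^{-2\alpha}\}\,\ddr x=
\begin{cases}
O(\Lambda^{\alpha-2})&\text{if }\alpha>2/3,\\
O(\Lambda^{-4/3}\log\Lambda)&\text{if }\alpha=2/3,\\
O(\Lambda^{-4/3})&\text{if }\alpha<2/3.
\end{cases}
\]
In each case this is $O(1/T^\sharp)$. \qed

\section{Standard facts}\label{appB}

For background on Stable laws, see \citet{Sam94} and \citet{Nol20}. Let $S,S_1,S_2,\dots$ be i.i.d.\ $\mathrm{St}(\alpha,1)$.

\medskip\noindent
(B1) The density of $S$ is continuous and positive, and it is asymptotic to a constant times $|x|^{-1-\alpha}$. It therefore lies between two positive multiples of $(1+|x|)^{-1-\alpha}$. In particular, for $b\geq1$ and $0<\gamma<\alpha$,
\[
\E[S^2I(|S|\leq b)]\leq Cb^{2-\alpha},\qquad\E[|S|^\gamma I(|S|>b)]\leq Cb^{\gamma-\alpha}.
\]

\medskip\noindent
(B2) For real numbers $v_1,\dots,v_m$, the sum $\sum_iv_iS_i$ has law $\mathrm{St}(\alpha,(\sum_i|v_i|^\alpha)^{1/\alpha})$.

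\medskip\noindent
(B3) Let $Z_1,Z_2,\dots$ be i.i.d.\ and non-negative, with $cx^{-\alpha}\leq\P(Z_1>x)\leq Cx^{-\alpha}$ for $x\geq1$. Then $M^{-2}\sum_{i\leq m}Z_i^2$, $(m\log m)^{-1}\sum_{i\leq m}Z_i^\alpha$ and $M/\max_{i\leq m}Z_i$ are $O_\P(1)$. The first two claims follow by truncating at a large multiple of $M$ and taking expectations. The third follows from $\P(\max_iZ_i\leq xM)\leq\exp\{-cx^{-\alpha}\}$, which holds when $xM\geq1$.

\medskip\noindent
(B4) The sum $M^{-2}\sum_i(w_i^0)^2$ converges weakly to a positive $(\alpha/2)$-Stable law, whose support is $[0,\infty)$. For $d=2$, the pair $(S_1^+,S_2^+)$ converges weakly to a product of two such laws. Indeed, $\P(\hat u_{ia}>x)$ is asymptotic to a constant times $x^{-\alpha}$, and each neuron contributes to at most one of the two sums. Hence
\[
\E\exp\{-\lambda_1S_1^+-\lambda_2S_2^+\}\to\exp\{-c\lambda_1^{\alpha/2}-c\lambda_2^{\alpha/2}\}\qquad(\lambda_1,\lambda_2\geq0).
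\]

\medskip\noindent
Finally, the right side of \eqref{flow} is a locally bounded, upper semicontinuous set-valued map with non-empty compact convex values. Such a differential inclusion has a local solution from every initial point, and a solution can be continued as long as it stays bounded \citep[Section 7]{Fil88}. By \eqref{displ} and $R(t)\leq t|r(0)|$, solutions are bounded on bounded intervals. Trajectories therefore exist on $[0,\infty)$.

\end{document}
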